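# Variational inference via sigma points: oscillation, chaos, and a repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Särkkä's moment equations are the Bures–Wasserstein gradient flow of the KL divergence, so they converge exponentially fast when the target is strongly log-concave. In practice, the Gaussian expectations in these equations are replaced by averages over sigma points. We ask whether convergence survives this replacement, and show that it does not. The standard implementation can oscillate forever, with amplitude of the largest possible order, for targets on $\mathbb R^d$ with condition number $1+O(d^{-1/4})$. With bounded condition number it can approximate arbitrary dynamics, including chaos. Already in the plane, no positive cubature rule and no smooth matrix square root restores convergence. We then give a modification which uses the same gradient evaluations and converges at the rate of the exact flow.

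## 1 Introduction

This work concerns the step that turns the Bures–Wasserstein gradient flow into a deterministic algorithm: the evaluation of Gaussian expectations by cubature.

**Gaussian variational inference.** Given a target $\pi\propto\exp(-V)$ on $\mathbb R^d$, Gaussian variational inference (VI) seeks the Gaussian $\hat\pi$ minimizing $\mathrm{KL}(\cdot\,\|\,\pi)$. Write $\operatorname{Sym}[A]:=A+A^\top$. Lambert, Chewi, Bach, Bonnabel and Rigollet (2022) identified the Wasserstein gradient flow of this objective over Gaussians $p_t=\mathcal N(m_t,\Sigma_t)$ with the equations of Särkkä (2007),
$$
\dot m=-\mathbb E\,\nabla V(Y),\qquad \dot\Sigma=2I-\operatorname{Sym}\big[\mathbb E\,\nabla V(Y)(Y-m)^\top\big],\qquad Y\sim\mathcal N(m,\Sigma). \tag{1}
$$
For $\nabla^2V\succeq\alpha I$ with $\alpha>0$, they deduced that $W_2(p_t,\hat\pi)\le e^{-\alpha t}\,W_2(p_0,\hat\pi)$, and that the optimality gap in KL decays like $e^{-2\alpha t}$.

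**Sigma points.** To run (1), one chooses a cubature rule $\sum_jw_j\delta_{z_j}$ for $\mathcal N(0,I)$ and a factorization $\Sigma=R(\Sigma)R(\Sigma)^\top$. One then forms the *sigma points* $x_j=m+R(\Sigma)z_j$ and solves
$$
\boxed{\begin{aligned}\dot m&=-\textstyle\sum_jw_j\nabla V(x_j)\\ \dot\Sigma&=2I-\operatorname{Sym}\big[\textstyle\sum_jw_j\nabla V(x_j)(x_j-m)^\top\big]\end{aligned}} \tag{2}
$$
The *standard scheme* uses the Cholesky factor and the $2d$ equally weighted nodes $\pm\sqrt d\,e_i$ of Arasaratnam and Haykin (2009). It is the prediction step of the continuous-time cubature Kalman filter for the Langevin diffusion. It is also the ODE integrated in the Gaussian experiments of Lambert et al. (2022, Section 4.1).

Those authors observe fast convergence, but leave the effect of this discretization on their rates unquantified. It is natural to expect that cubature only displaces the limit. We ask whether there is a limit at all: *does (2) converge when $\pi$ is strongly log-concave?*

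**Our contributions: losing and recovering the gradient flow.** In every dimension $d\ge2$, the answer is no.

In Theorem 2 we construct a potential whose Hessian is within $\varepsilon$ of the identity, for any $d^{-1/4}\lesssim\varepsilon\le 1/2$. Started from $\mathcal N(0,I)$, the standard scheme oscillates forever with amplitude of order $\varepsilon\sqrt d$. No oscillation can be of larger order.

In Theorem 4 we show that a better implementation does not help. For every positive rule there is a strongly log-concave target for which almost every trajectory fails to converge. In the plane, this holds for every smooth square root. The condition number of the target stays bounded however accurate the rule is. In Theorem 5 we show that the standard scheme in dimension $2k$ can approximate any vector field in dimension $k$.

Finally, Theorem 6 repairs the method by symmetrizing one matrix. The resulting ODE is a Bures–Wasserstein gradient flow for every rule, and it has the rate $e^{-2\alpha t}$.

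**Related work.** Convergence guarantees for Gaussian VI generally assume exact expectations or fresh random samples. This is the case for Bures–Wasserstein methods (Lambert et al., 2022; Diao et al., 2023) and for black-box VI (Domke et al., 2023). Recently, Park et al. (2026) obtained acceleration with exact expectations, together with a lower bound for pointwise queries. None of these results concerns the dynamics (2). In filtering, Karvonen et al. (2020) prove time-uniform error bounds for a class of filters that includes sigma-point filters. Such bounds are compatible with persistent oscillation. We know of no earlier proof or disproof of the convergence of (2) for convex potentials.

Our repair combines known ingredients. Convexity of the VI objective in the Cholesky factor is due to Challis and Barber (2013); see also Domke (2020). Optimizing over a fixed set of draws is studied by Giordano et al. (2024), and formulas for differentiating through a Cholesky factorization appear in Murray (2016). The proof of Theorem 5 follows the strategy of realizing vector fields on invariant manifolds, as Poláčik (1995) did for parabolic equations.

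## 2 Background

We identify the space $\mathrm{BW}(\mathbb R^d)$ of non-degenerate Gaussians with $\mathbb R^d\times\mathbf S^d_{++}$. Tangent vectors are affine fields $x\mapsto a+S(x-m)$ with $S$ *symmetric*. The gradient flow of a function $F$ is
$$
\dot m=-\nabla_mF,\qquad\dot\Sigma=-S\Sigma-\Sigma S,\qquad S=2\nabla_\Sigma F; \tag{3}
$$
see Lambert et al. (2022, Appendix B.3). Matrices carry the Frobenius inner product.

A *rule* is a probability measure $\nu=\sum_jw_j\delta_{z_j}$ with finitely many distinct nodes, positive weights, mean $0$ and covariance $I$. It has *degree* $k$ if it matches all moments of $\mathcal N(0,I)$ up to order $k$. A *square root* is a smooth map $R$ on $\mathbf S^d_{++}$ with $R(\Sigma)R(\Sigma)^\top=\Sigma$. For quadratic $V$, the systems (1) and (2) coincide for every rule and square root.

A potential is *admissible* if it is smooth and $\alpha I\preceq\nabla^2V\preceq\beta I$ for some $0<\alpha\le\beta<\infty$. Its *condition number* is the smallest such ratio $\beta/\alpha$, and we denote its minimizer by $x_\star$. The following lemma, proved in Appendix A, shows that non-convergence is never caused by blow-up or degeneration.

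**Lemma 1.** *Fix a rule, a square root and an admissible $V$. Every solution of (2) exists for all $t\ge0$ and stays in a compact subset of $\mathrm{BW}(\mathbb R^d)$. If $\|\nabla^2V-I\|_{\rm op}\le\varepsilon<1$, then*
$$
\limsup_{t\to\infty}W_2\big(\mathcal N(m_t,\Sigma_t),\,\mathcal N(x_\star,I)\big)\le\frac{\varepsilon\sqrt d}{1-\varepsilon}.
$$

## 3 Sigma-point dynamics for log-concave targets

We first give an explicit oscillation (Section 3.1). We then identify an obstruction shared by all implementations (Section 3.2), and show how complicated the dynamics can be (Section 3.3).

### 3.1 Oscillation for nearly Gaussian targets

The proof of the following theorem is in Appendix B.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. If $Cd^{-1/4}\le\varepsilon\le\frac12$, there is a smooth $V$ on $\mathbb R^d$ with $\|\nabla^2V-I\|_{\rm op}\le\varepsilon$ such that the standard scheme, started anywhere in a neighborhood of $\mathcal N(0,I)$, satisfies*
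$$
\limsup_{t\to\infty}\sqrt{(\Sigma_t)_{dd}}-\liminf_{t\to\infty}\sqrt{(\Sigma_t)_{dd}}\ \ge\ c\,\varepsilon\sqrt d .
$$

By Lemma 1, the left side never exceeds $4\varepsilon\sqrt d$, so the amplitude is optimal up to a constant. For the same target, the exact flow contracts at rate at least $1/2$, and every marginal variance of its limit lies between $(1+\varepsilon)^{-1}$ and $(1-\varepsilon)^{-1}$.

The construction has two parts. Small forces at $2(d-1)$ of the sigma points add up to a large spurious correlation. This correlation then amplifies a small force at the remaining two points enough to destabilize the equilibrium.

### 3.2 Other rules and other square roots

When $\Sigma$ moves in a direction $E$, the sigma points move along the linear field with matrix $DR(\Sigma)[E]\,R(\Sigma)^{-1}$. The Bures–Wasserstein geometry would have this matrix be symmetric. No square root achieves that.

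**Lemma 3.** *Let $d\ge2$. For every square root, there are $\Sigma$ and $E$ such that $DR(\Sigma)[E]\,R(\Sigma)^{-1}$ is not symmetric.*

*Proof.* Suppose otherwise. For $A\succ0$, let $A_t=(1-t)I+tA$ and $\Sigma_t=A_t\Sigma A_t$. The equation $\dot\Sigma_t=S\Sigma_t+\Sigma_tS$ has the unique symmetric solution $S_t=(A-I)A_t^{-1}$. Thus $R(\Sigma_t)$ and $A_tR(\Sigma)$ both solve $\dot X=S_tX$, and so $R(A\Sigma A)=A\,R(\Sigma)$.

It follows that $R(\Sigma)=\Sigma^{1/2}R(I)$, and then that $(AB^2A)^{1/2}=AB$ for all $A,B\succ0$. The right side is not symmetric when $A$ and $B$ do not commute. ∎

Lemma 3 is the classical non-integrability behind the curvature of $\mathrm{BW}(\mathbb R^d)$ (Takatsu, 2011). Exact Gaussian integrals do not see the resulting rotation of the sigma points. The next theorem, proved in Appendix C, shows that a finite rule does.

**Theorem 4.** *Suppose that $d=2$ and $R$ is any square root, or that $d\ge2$ and $R$ is the Cholesky factor.*

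1. *For every rule, there is an admissible $V$ such that, for Lebesgue-almost every initial condition, the solution of (2) does not converge.*
2. *For rules of degree $4$, the condition number of $V$ can be bounded by a constant depending only on $R$. For the Cholesky factor, this constant is absolute.*

The second statement covers all Gauss–Hermite product rules with at least three nodes per axis. The oscillations in Theorem 4 may be small, but they rule out any strict Lyapunov function for (2). In particular, (2) is in general not a gradient flow for any objective and any metric.

### 3.3 Arbitrary dynamics

Our last negative result is proved in Appendix D.

**Theorem 5.** *Let $X$ be a smooth vector field on the closed unit ball $\mathbb B\subset\mathbb R^k$, let $\ell\ge1$, and let $\delta>0$. There are an admissible $V$ on $\mathbb R^{2k}$ with condition number at most $250$ and an embedding $\Phi:\mathbb B\to\mathrm{BW}(\mathbb R^{2k})$ such that:*

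1. *$\Phi(\mathbb B)$ is locally invariant and normally attracting for the standard scheme;*
2. *after a constant rescaling of time, the vector field induced on $\mathbb B$ is within $\delta$ of $X$ in $C^\ell$.*

Here, local invariance means that trajectories can leave $\Phi(\mathbb B)$ only through its boundary. Normal attraction means that nearby trajectories approach it exponentially fast for as long as they remain nearby.

Every attractor that persists under small perturbations therefore occurs in the standard scheme. For example, the Lorenz attractor is robust (Tucker, 2002), so the scheme has a chaotic attractor for some strongly log-concave target on $\mathbb R^6$.

## 4 Restoring the gradient flow

Let $R$ be the Cholesky factor, and set
$$
M:=R^\top\sum_jw_j\nabla V(x_j)\,z_j^\top .
$$
The covariance equation in (2) reads $\dot\Sigma=2I-\operatorname{Sym}[R^{-\top}MR^\top]$. With exact expectations, integration by parts gives $M=R^\top(\mathbb E\nabla^2V)R$, which is symmetric. Cubature destroys this symmetry.

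We restore it by overwriting the upper triangle. Let $\bar M$ be the symmetric matrix that agrees with $M$ on and below the diagonal, and consider
$$
\boxed{\begin{aligned}\dot m&=-\textstyle\sum_jw_j\nabla V(x_j)\\ \dot\Sigma&=2I-\operatorname{Sym}\big[R^{-\top}\bar MR^\top\big]\end{aligned}} \tag{4}
$$
This system uses the same gradient evaluations as (2) and no Hessians. It reduces to (1) when the expectations are exact, and in particular when $V$ is quadratic. The following theorem is proved in Appendix E.

**Theorem 6.** *Let $\nu$ be any rule and let $V$ be admissible. Then (4) is the Bures–Wasserstein gradient flow of*
$$
F_\nu(m,\Sigma):=\sum_jw_jV\big(m+R(\Sigma)z_j\big)-\tfrac12\ln\det\Sigma .
$$
*This function has a unique minimizer $\hat\pi_\nu$, and every solution $p_t=\mathcal N(m_t,\Sigma_t)$ of (4) satisfies*
$$
\frac\alpha2\,W_2^2(p_t,\hat\pi_\nu)\le F_\nu(p_t)-F_\nu(\hat\pi_\nu)\le e^{-2\alpha t}\,\{F_\nu(p_0)-F_\nu(\hat\pi_\nu)\}.
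$$
*Moreover, $W_2(\hat\pi_\nu,\hat\pi)\le2\beta\alpha^{-3/2}\,W_2(\nu,\mathcal N(0,I))$.*

The repair does not remove the bias of a crude rule, but the rate is now independent of the rule. When $d=1$, the systems (2) and (4) coincide, so the restriction $d\ge2$ in Theorem 4 is necessary.

## 5 Conclusion

Replacing Gaussian expectations by sigma points can turn a contraction into a system with cycles and chaotic attractors. Adding nodes does not prevent this, and in the plane neither does changing the square root. Differentiating the cubature objective, as in (4), recovers the convergence rate of the exact flow.

Several questions remain. We do not know whether the scale $d^{-1/4}$ in Theorem 2 is optimal. For $d\ge3$, Theorem 4 treats only the Cholesky factor, and we have not considered rules with negative weights. Finally, our potentials are built for the purpose, and it would be useful to know whether (2) always converges for specific models such as logistic regression.

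## Appendix A. Proof of Lemma 1

Let $Q=|m-x_\star|^2+\operatorname{tr}\Sigma=\sum_jw_j|x_j-x_\star|^2$. Then
$$
\dot Q=2d-2\sum_jw_j\langle\nabla V(x_j),x_j-x_\star\rangle\le2d-2\alpha Q .
$$
So $Q$ is bounded, and $\sum_jw_j|\nabla V(x_j)|^2\le\beta^2Q\le G^2$ for some constant $G$. For a unit vector $e$, Cauchy–Schwarz gives $e^\top\dot\Sigma e\ge2-2G\,(e^\top\Sigma e)^{1/2}$. Hence $e^\top\Sigma_te\ge\min(e^\top\Sigma_0e,\,G^{-2})$, which proves the first claim.

For the second, let $D^2=|m-x_\star|^2+\|\Sigma^{1/2}-I\|^2$ be the squared distance in question. Put $v_j=m-x_\star+(I-\Sigma^{-1/2})(x_j-m)$, so that $\sum_jw_j|v_j|^2=D^2$. Then
$$
\tfrac12\,\partial_tD^2=\operatorname{tr}(I-\Sigma^{-1/2})-\sum_jw_j\langle\nabla V(x_j),v_j\rangle .
$$
Replacing $\nabla V(x_j)$ by $x_j-x_\star$ changes the right side by at most $\varepsilon\sqrt Q\,D\le\varepsilon(\sqrt d+D)D$. After the replacement, the right side equals
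$$
-|m-x_\star|^2-\sum_i(\sigma_i-1)^2(1+\sigma_i^{-1})\le-D^2,
$$
where the $\sigma_i$ are the eigenvalues of $\Sigma^{1/2}$. Thus $\frac12\partial_tD^2\le-(1-\varepsilon)D^2+\varepsilon\sqrt d\,D$, and the claim follows. ∎

## Appendix B. Proof of Theorem 2

We begin with an observation that is used again in Appendix D. Suppose that $V(x)=d\,U(x/\sqrt d)$ with $U$ even and admissible. Then $V$ and $U$ have the same Hessian bounds. In the standard scheme $\sum_jw_j\nabla V(Rz_j)=0$, so strong convexity gives $|m_t|\le e^{-\alpha t}|m_0|$. On the invariant set $\{m=0\}$,
$$
\dot\Sigma=2I-\sum_{i=1}^d\operatorname{Sym}\big[\nabla U(R_i)\,R_i^\top\big], \tag{5}
$$
where $R_1,\dots,R_d$ are the columns of the Cholesky factor.

### B.1 The potential

Let $n=d-1$, write $x=(x',x_d)$, and put $b=n^{-1/2}(e_1+\dots+e_n)$. Set
$$
L=c_0\,\varepsilon\sqrt d,\qquad\gamma=2\sqrt{L^2-1},\qquad\theta=\frac\gamma{2L}.
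$$
We fix two smooth functions on $\mathbb R$, independently of $d$ and $\varepsilon$.

- The function $\chi$ equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$.
- The function $\varphi$ is odd and supported in $\{\frac12\le|\rho|\le\frac32\}$. It equals $5(1-\rho)$ near $\rho=1$, and $|\varphi(\rho)|\le5|1-\rho|$ for all $\rho>0$.

With $B(x)=x_d\,\chi(|x|)$, let $U=\frac12|\cdot|^2+W$, where
$$
W(x)=\frac\gamma{\sqrt n}\sum_{i=1}^n\big\{B(x-e_i)+B(-x-e_i)\big\}+L\sin\Big(\frac{\langle b,x\rangle}L\Big)\,\varphi\Big(\frac{x_d}L\Big).
$$
This function is even. The $2n$ bumps have disjoint supports, so $\|\nabla^2W\|_{\rm op}\le C_1(L/\sqrt n+1/L)$ for an absolute constant $C_1$. Taking $c_0$ small and then $C$ large, we obtain
$$
\|\nabla^2W\|_{\rm op}\le\varepsilon,\qquad3\le L\le\sqrt n/15,\qquad 0.9\le\theta<1 .
$$
We will use two properties of $W$.

- **(a)** Within distance $\frac14$ of $\pm e_i$, for $i\le n$, we have $\nabla W=\pm\gamma n^{-1/2}e_d$.
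- **(b)** If $|x'|<\frac12$, then $\nabla W(x)\in\operatorname{span}(b,e_d)$. If $x'=0$, then $\nabla W(x)=\varphi(x_d/L)\,b$.

### B.2 An invariant plane

Consider the states with $m=0$ and
$$
\Sigma=\begin{pmatrix}I_n&qb\\qb^\top&\sigma\end{pmatrix},\qquad\sigma=q^2+r^2,\qquad r>0,\qquad\sqrt\sigma\le3L .
$$
The Cholesky columns are $R_i=e_i+qn^{-1/2}e_d$ for $i\le n$, and $R_d=re_d$. Since $|q|/\sqrt n\le\frac15$, properties (a) and (b) apply. Hence (5) is tangent to this plane, and it reads
$$
\dot q=-2q-\gamma-r\,\varphi(r/L),\qquad\dot\sigma=2-2\sigma-2\gamma q .
$$
Put $q=La$ and $r=L\rho$. Using $L^{-2}=1-\theta^2$, we get
$$
\dot a=-2(a+\theta)-\rho\,\varphi(\rho),\qquad\dot\rho=\frac{1-\theta^2+a^2}\rho-\rho+a\,\varphi(\rho). \tag{6}
$$
The quantity $s=a^2+\rho^2=\sigma/L^2$ satisfies
$$
\dot s=2(1-\theta^2)-2s-4\theta a=2\,\{1-(a+\theta)^2-\rho^2\}. \tag{7}
$$

At an equilibrium, (6) and (7) give $4(1-\rho^2)=\rho^2\varphi(\rho)^2$, so $\rho\le1$. If $\rho<1$, then $4(1+\rho)\le25\rho^2(1-\rho)\le\frac{100}{27}<4$, which is impossible. The only equilibrium is therefore $(-\theta,1)$. The Jacobian there is
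$$
\begin{pmatrix}-2&5\\-2\theta&5\theta-2\end{pmatrix},
$$
with determinant $4$ and trace $5\theta-4\ge\frac12$. The equilibrium is thus repelling.

Let $\mathcal K$ be the region $\{r\ge\frac12,\ \sqrt\sigma\le\gamma+1\}$ with a small open ellipse around the equilibrium removed. We take the ellipse to be a sublevel set of a quadratic Lyapunov function for the time-reversed system. We have $\dot r>0$ when $r=\frac12$, and $\dot\sigma\le-2\gamma$ when $\sqrt\sigma=\gamma+1$. So the field points strictly into the compact set $\mathcal K$ along its whole boundary. The state $\mathcal N(0,I)$ corresponds to $(q,r)=(0,1)$, which is interior to $\mathcal K$.

### B.3 The plane is attracting

For a general state, let $\Sigma'$ be the leading $n\times n$ block of $\Sigma$, with Cholesky factor $R'$. Let $v\in\mathbb R^n$ consist of the first $n$ entries of the last column of $\Sigma$. Define
$$
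q=\langle b,v\rangle,\qquad\sigma=\Sigma_{dd},\qquad\zeta=(m,\ \Sigma'-I,\ v-qb).
$$
Suppose that $(q,\sigma)$ lies in $\mathcal K$ and that $\zeta$ is small. After division by $\sqrt d$, the first $2n$ sigma points lie in the region of (a). The last two lie in the region of (b), and for these $x_j-m$ is parallel to $e_d$. Consequently,
$$
\dot\Sigma'=-2(\Sigma'-I),\qquad\dot v\in-2v-\gamma R'b+\mathbb R\,b .
$$
Together with the decay of $m$, this yields $|\zeta_t|\le C_2\,e^{-t/2}|\zeta_0|$ for as long as these conditions hold, where $C_2$ may depend on $d$.

The equations for $(q,\sigma)$ differ from the planar ones by $O(|\zeta|)$. Hence every trajectory that starts close enough to $\mathcal N(0,I)$ keeps $(q,\sigma)$ in $\mathcal K$ forever, and $\zeta_t\to0$. Its $\omega$-limit set is a non-empty compact invariant subset of $\mathcal K$, and it contains no equilibrium. By the Poincaré–Bendixson theorem, it contains a periodic orbit of (6).

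### B.4 Periodic orbits are large

All constants in this subsection are absolute. Let $\eta$ be the oscillation of $s$ along a periodic orbit in $\mathcal K$. On $\mathcal K$ we have $s\le9$, so $\dot a$ and $\ddot s=-2\dot s-4\theta\dot a$ are bounded. Taylor's formula then gives $|\dot s|=O(\sqrt\eta)$. By (7), the oscillation of $a$ is $O(\sqrt\eta)$, and hence so is that of $\rho^2=s-a^2$.

A periodic orbit encloses an equilibrium. The orbit and its interior therefore lie within $O(\sqrt\eta)$ of $(-\theta,1)$. On the other hand, the divergence of (6) is
$$
-3-\frac{1-\theta^2+a^2}{\rho^2}+a\,\varphi'(\rho).
$$
It is at least $\frac12$ at $(-\theta,1)$, so it is positive on a disc of absolute radius around that point. By Bendixson's criterion, this disc contains no periodic orbit.

Thus $\eta$ is bounded below by a positive constant. The oscillation of $\sqrt{\Sigma_{dd}}=L\sqrt s$ along the orbit is at least $L\eta/6$, which proves the theorem. ∎

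## Appendix C. Proof of Theorem 4

It suffices to treat $d=2$. Indeed, for the Cholesky factor, take a planar potential and add $\frac\alpha2\sum_{i>2}x_i^2$. The first two entries of $m$ and the leading $2\times2$ block of $\Sigma$ then solve the planar system (2) for the marginal of the rule. This marginal has degree $4$ if the rule does.

The plan is to deform the Hessians at the sigma points until an equilibrium becomes unstable, without ever making its Jacobian singular. We then build a single potential that passes through this deformation as one zooms in on the sigma points.

### C.1 Linearization

Fix a matrix $\Sigma_*$ given by Lemma 3, and let $y_j=R(\Sigma_*)z_j$. Let $\mathcal A$ be the six-dimensional space of affine fields $\xi(y)=a+Ay$, with inner product
$$
\langle\xi,\xi'\rangle=\sum_jw_j\langle\xi(y_j),\xi'(y_j)\rangle=\langle a,a'\rangle+\langle A\Sigma_*,A'\rangle .
$$
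Define $\mathsf P\xi=(a,\operatorname{Sym}[A\Sigma_*])$, and let $T$ be the rotation by a right angle. The kernel of $\mathsf P$ is spanned by $\omega(y)=T\Sigma_*^{-1}y$. We write $\tau(\xi):=\langle\omega,\xi\rangle=\langle T,A\rangle$.

A perturbation $u=(a,E)$ of the state $(0,\Sigma_*)$ moves the sigma points, to first order, along the field
$$
\xi_u(y)=a+DR(\Sigma_*)[E]\,R(\Sigma_*)^{-1}y,\qquad\text{and}\qquad\mathsf P\xi_u=u .
$$
These fields form a hyperplane of $\mathcal A$ which contains the constants and does not contain $\omega$. It is the kernel of a form $\vartheta(\xi)=\langle\Theta,A\rangle$, which we normalize so that $\vartheta(\omega)>0$. By the choice of $\Sigma_*$, the matrix $\Theta$ is not antisymmetric.

Let $D=(D_j)$ be a family of positive semidefinite matrices. Define the operator $H_D$ on $\mathcal A$ by
$$
\langle\xi',H_D\xi\rangle=\sum_jw_j\langle\xi'(y_j),D_j\xi(y_j)\rangle .
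$$
Suppose that $V(x)=\frac12\langle x,\Sigma_*^{-1}x\rangle+W(x)$, with $\nabla W(y_j)=0$ and $\nabla^2W(y_j)=D_j$. Then $(0,\Sigma_*)$ is an equilibrium of (2), and its Jacobian is $J(D)=J_0-K(D)$, where
$$
J_0(a,E)=-\big(\Sigma_*^{-1}a,\ \operatorname{Sym}[\Sigma_*^{-1}E]\big),\qquad K(D)u=\mathsf PH_D\xi_u .
$$
The eigenvalues of $J_0$ are negative, and $K(D)$ is the identity when every $D_j=I$.

Now let $H_D\succ0$ and $s\ge0$. The operator $K(D)+s$ is singular exactly when $(H_D+s)\xi\in\mathbb R\omega$ for some non-zero $\xi\in\ker\vartheta$. This happens exactly when
$$
f_D(s):=\vartheta\big((H_D+s)^{-1}\omega\big)=0 .
$$

### C.2 A path to instability

**Lemma 7.** *There is a smooth path $(D(t))_{t\in[0,1]}$ of positive semidefinite families such that $D(0)=0$, every $J(D(t))$ is invertible, and $J(D(1))$ has an eigenvalue with positive real part.*

*Proof.* It suffices to find a piecewise smooth path, starting from $D_j\equiv I$, along which $H_D\succ0$ and $f_D(0)>0$, and at whose end $f_D$ has a positive zero. Along such a path $K$ is invertible, and at its end $K$ has a negative eigenvalue. After multiplying the path by a large constant $\Lambda$, the matrices $J_0-\Lambda K$ have the required properties. We then prepend the segment from $0$ to $\Lambda I$, on which $J=J_0-t\Lambda$ is invertible, and reparametrize to make the path smooth.

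*Step 1: reduction to three nodes.* Take $D_j=(c_j/w_j)I$, where $c$ is a probability vector on the points $y_j$ with covariance $\Sigma_c\succ0$. The linear part of $H_D^{-1}\omega$ is $T\Sigma_c^{-1}=\Sigma_cT/\det\Sigma_c$. So $f_D(0)$ has the sign of $\psi(c):=\langle\Theta,\Sigma_cT\rangle$.

The function $\psi$ is continuous and positive at $w$. It is linear on the polytope of probability vectors with $\sum_jc_jy_j=0$, so it is positive at some vertex $c^*$ of this polytope. The support of a vertex is affinely independent, and we complete it to a triangle, say $y_1,y_2,y_3$. Let $c'$ be close to $c^*$ and have exactly this triangle as its support. Then $\psi>0$ and $\Sigma_c\succ0$ on the segment from $w$ to $c'$.

*Step 2: a convex set of families.* From now on, $D_j=0$ for $j>3$ and $C_j:=(w_jD_j)^{-1}\succ0$ for $j\le3$. Let $\lambda_j$ be the barycentric coordinates of the triangle, and let $b_j=\nabla\lambda_j$. Then
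$$
\tau(\xi)=\sum_{j\le3}\langle Tb_j,\xi(y_j)\rangle,\qquad\vartheta(\xi)=\sum_{j\le3}\langle\Theta b_j,\xi(y_j)\rangle,\qquad f_D(0)=\sum_{j\le3}\langle\Theta b_j,C_jTb_j\rangle .
$$
The set $\{f_D(0)>0\}$ is therefore convex in $(C_1,C_2,C_3)$. It remains to find one point of this set at which $f_D(s)<0$ for some $s>0$.

*Step 3: choice of two directions.* The $b_j$ are pairwise non-parallel, and the quadratic form of $\Theta$ is not zero. After relabeling, we may assume that $\langle\Theta b_1,b_1\rangle\ne0$ and $\Theta b_2\neq0$.

For non-zero $v_1,v_2\in\mathbb R^2$, put $\tau_j=\langle Tb_j,v_j\rangle$ and $\vartheta_j=\langle\Theta b_j,v_j\rangle$. Let $G\succ0$ be the Gram matrix of the fields $\lambda_1v_1$ and $\lambda_2v_2$. Note that $G_{12}=\mu\langle v_1,v_2\rangle$ for a constant $\mu$. We claim that $v_1,v_2$ can be chosen so that
$$
\max(\tau_1\vartheta_1,\tau_2\vartheta_2)>0\quad\text{and}\quad N:=G_{22}\tau_1\vartheta_1+G_{11}\tau_2\vartheta_2-G_{12}(\tau_1\vartheta_2+\tau_2\vartheta_1)<0 . \tag{8}
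$$
Suppose not. As functions of $v_1$, the forms $\tau_1$ and $\vartheta_1$ are independent. So every $v_1$ with $\tau_1\vartheta_1=0$ is a limit of vectors with $\tau_1\vartheta_1>0$, and for such $v_1$ we have $N\ge0$ for all $v_2$.

At $v_1=b_1$, we have $N=\tau_2\,(G_{11}\vartheta_2-G_{12}\vartheta_1)$. This is a non-negative product of two linear forms in $v_2$, so the second vanishes on the kernel of the first:
$$
G_{11}\vartheta_2=G_{12}\vartheta_1\qquad\text{at }(v_1,v_2)=(b_1,b_2). \tag{9}
$$
If $\langle\Theta b_2,b_2\rangle\ne0$, the same argument gives $G_{22}\vartheta_1=G_{12}\vartheta_2$ at $(b_1,b_2)$. Then $\det G=0$, a contradiction.

Otherwise $\vartheta_2=k\tau_2$ for some $k\ne0$, and (9) gives $G_{12}=0$ at $(b_1,b_2)$. Let $b'$ span the kernel of $\vartheta_1$. At $v_1=b'$, we have $N=\vartheta_2\,(G_{11}\tau_2-G_{12}\tau_1)$, and the same argument gives $G_{12}=0$ at $(b',b_2)$. Since $b_1$ and $b'$ are independent, $\mu=0$. Thus
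$$
N=G_{22}\tau_1\vartheta_1+k\,G_{11}\tau_2^2 ,
$$
and taking $v_1=b_1$ shows that $k>0$. Now choose $v_1$ with $\tau_1\vartheta_1<0$, and $v_2$ close to $b_2$ but not parallel to it. Then (8) holds, a contradiction. This proves the claim.

*Step 4: conclusion.* Fix $v_1,v_2$ as in (8), and choose $c_1,c_2>0$ with $c_1\tau_1\vartheta_1+c_2\tau_2\vartheta_2>0$. Set $C_j=c_jv_jv_j^\top+\epsilon I$ for $j=1,2$, and $C_3=\epsilon I$.

Use the values at $y_1,y_2,y_3$ as coordinates on $\mathcal A$. Let $\mathsf M$ be the matrix of the inner product, and let $C=\operatorname{diag}(C_1,C_2,C_3)$. Then $f_D(s)=\vartheta^\top C(I+s\mathsf MC)^{-1}\tau$. As $\epsilon\to0$, this tends to
$$
(\vartheta_1,\vartheta_2)\,\big(\operatorname{diag}(c_1^{-1},c_2^{-1})+sG\big)^{-1}(\tau_1,\tau_2)^\top .
$$
The limit is positive at $s=0$, and it is asymptotic to $N/(s\det G)<0$ as $s\to\infty$. For small $\epsilon$, we therefore have $f_D(0)>0$ and $f_D(s)<0$ for some $s>0$. ∎

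### C.3 The potential

Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\delta,\eta\in(0,1)$, let $h(r)=\chi(\delta\ln(\eta/r))$.

**Lemma 8.** *Let $D(\cdot)$ be a smooth path of symmetric matrices with $D(0)=0$, and let $W(x)=\frac12\langle x,D(h(|x|))\,x\rangle$. Then $W$ is smooth, vanishes for $|x|\ge\eta$, and equals $\frac12\langle x,D(1)x\rangle$ near $0$. Moreover, with $C$ independent of $\delta$ and $\eta$,*
$$
|\nabla W(x)-D(h(|x|))\,x|\le C\delta|x|,\qquad\|\nabla^2W(x)-D(h(|x|))\|\le C\delta .
$$

*Proof.* Differentiate, and use $|h'(r)|\le C\delta/r$ and $|h''(r)|\le C\delta/r^2$. ∎

Apply Lemma 8 to each path $D_j(\cdot)$ of Lemma 7 to obtain functions $W_j$, and set
$$
V(x)=\tfrac12\langle x,\Sigma_*^{-1}x\rangle+\sum_jW_j(x-y_j).
$$
For small $\delta$ and $\eta$, the supports are disjoint and
$$
\tfrac12\Sigma_*^{-1}\preceq\nabla^2V\preceq2\Sigma_*^{-1}+\max_{j,t}\|D_j(t)\|\,I . \tag{10}
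$$

We show that $(0,\Sigma_*)$ is the only equilibrium. The constants below do not depend on $\delta$ or $\eta$. Write $u=(m,\Sigma-\Sigma_*)$. The quadratic part of $V$ contributes exactly $J_0u$ to (2), and $|\nabla W_j|\le C\eta$. So every equilibrium satisfies $|u|\le C\eta(1+|u|)$, and hence $|u|=O(\eta)$.

For such $u\ne0$, put $\Delta_j=x_j-y_j=\xi_u(y_j)+O(|u|^2)$. Only $W_j$ contributes at $x_j$. Since $|\Delta_j|\le C|u|$,
$$
\big|h(|\Delta_j|)-h(|u|)\big|\,|\Delta_j|\le C\delta\,|\Delta_j|\,\Big|\ln\frac{|\Delta_j|}{|u|}\Big|=O(\delta|u|).
$$
By Lemma 8, the right side of (2) therefore equals
$$
J\big(D(h(|u|))\big)\,u+O\big((\delta+\eta)|u|\big).
$$
The matrices $J(D(t))$ have uniformly bounded inverses, so this vector is non-zero when $\delta$ and $\eta$ are small.

By Lemma 1, a convergent trajectory converges to an equilibrium in $\mathrm{BW}(\mathbb R^2)$, hence to $(0,\Sigma_*)$. The Jacobian there is $J(D(1))$, which has an eigenvalue with positive real part. By the center-stable manifold theorem (Shub, 1987, Theorem III.7), the points whose forward orbits stay near this equilibrium lie in a $C^1$ submanifold of positive codimension. Its preimages under the time-$k$ maps of the flow, $k\in\mathbb N$, are null sets. This proves the first statement.

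### C.4 Uniformity in the rule

Suppose that the second statement fails. Then there are planar rules $\nu_k$ of degree $4$ for which the required condition number tends to infinity. Their fourth moments are bounded, so a subsequence converges weakly to a measure $\nu_\infty$ with mean $0$ and covariance $I$.

By the theorem of Richter (1957), finitely many integrals against a probability measure can be matched by a finitely supported probability measure on its support. So there is a rule $\nu=\sum_jw_j\delta_{z_j}$ with nodes in $\operatorname{supp}\nu_\infty$. Let $D(\cdot)$ be the path of Lemma 7 for $\nu$.

Take disjoint open balls $B_j$ of radius $\epsilon$ around the $z_j$. To each node of $\nu_k$ in $B_j$, assign the matrix $w_jD_j(t)/\nu_k(B_j)$, and assign zero to all other nodes. The inner product on $\mathcal A$ is the same for all rules. The resulting Jacobians are therefore within $O(\epsilon)$ of $J(D(t))$, uniformly in $t$ and $k$.

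For a fixed small $\epsilon$, these paths satisfy the conclusion of Lemma 7. They are bounded uniformly for large $k$, because $\liminf_k\nu_k(B_j)\ge\nu_\infty(B_j)>0$. By (10), the corresponding potentials have bounded condition numbers, a contradiction. ∎

## Appendix D. Proof of Theorem 5

We use the following form of the theorem of Fenichel (1979, Theorem 9.1). Let $F_\epsilon$ be a smooth family of vector fields, and let $\mathcal M$ be a $k$-dimensional manifold of zeros of $F_0$. Suppose that at each point of $\mathcal M$, all but $k$ eigenvalues of $DF_0$ have negative real part. Then, for small $\epsilon$, each compact disc in $\mathcal M$ persists as a locally invariant, normally attracting disc of any prescribed finite smoothness. On this disc, $F_\epsilon/\epsilon$ converges in $C^\ell$ to the projection of $\partial_\epsilon F_\epsilon|_{\epsilon=0}$ onto $T\mathcal M$ along the range of $DF_0$.

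### D.1 A feedback system

Write $x=(x',x'')\in\mathbb R^k\times\mathbb R^k$, and let
$$
P=P_0\otimes I_k,\qquad P_0=\begin{pmatrix}1/2&1/2\\1/2&1\end{pmatrix},\qquad\Sigma_*=P^{-1}.
$$
The lower right block $R_{22}$ of the Cholesky factor of $\Sigma$ satisfies $(R_{22}R_{22}^\top)^{-1}=(\Sigma^{-1})_{22}$, so it equals $I_k$ at $\Sigma_*$. We can therefore write column $k+1$ of the factor as $(0,e_1+s(\Sigma))$, with $s(\Sigma_*)=0$.

We will take $U$ even and equal to $\frac12\langle x,Px\rangle$ near all other columns of $R(\Sigma_*)$. Near $(0,e_1)$, we take
$$
U(x)=\tfrac12\langle x,Px\rangle+\langle x',u(x''-e_1)\rangle+20\,|x'|^2 \tag{11}
$$
for a map $u$ to be chosen. Near $\Sigma_*$, equation (5) becomes $\dot\Sigma=f\big(\Sigma,u(s(\Sigma))\big)$, where
$$
f(\Sigma,v)=2I-P\Sigma-\Sigma P-\operatorname{Sym}\big[(v,0)\,(0,e_1+s(\Sigma))^\top\big].
$$
At $(\Sigma_*,0)$, let $\mathsf L=-\partial_\Sigma f$, $\mathsf B=\partial_vf$ and $\mathsf C=Ds$. The operator $\mathsf LE=PE+EP$ is positive definite.

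We compute $\mathsf C(\lambda+\mathsf L)^{-1}\mathsf B$. Let $Y$ solve $\lambda Y+P_0Y+YP_0=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$. Then $E:=(\lambda+\mathsf L)^{-1}\mathsf Bv=-\operatorname{Sym}[Y\otimes ve_1^\top]$. The corresponding variation of $R_{22}$ satisfies
$$
\operatorname{Sym}[\delta R_{22}]=(PEP)_{22}=-g(\lambda)\operatorname{Sym}[ve_1^\top],\qquad g(\lambda):=(P_0YP_0)_{22}.
$$
Since $ve_1^\top$ is lower triangular, $\delta R_{22}=-g(\lambda)\,ve_1^\top$. Solving for $Y$ gives
$$
\mathsf C(\lambda+\mathsf L)^{-1}\mathsf B=-g(\lambda)\,I_k,\qquad g(\lambda)=\frac{\lambda^2+\frac74\lambda+\frac12}{2\,(\lambda+\frac32)(\lambda^2+3\lambda+1)}. \tag{12}
$$

### D.2 An attracting manifold of equilibria

By the implicit function theorem, $f(\Sigma,v)=0$ has a smooth solution $\Sigma(v)$ for small $v$. Since $g(0)=\frac16$, the map $v\mapsto s(\Sigma(v))$ has a local inverse $u_0$, with $u_0(0)=0$ and $Du_0(0)=-6I$. With $u=u_0$, the states $(0,\Sigma(v))$ form a $k$-dimensional manifold $\mathcal M$ of equilibria, on which $s$ is a coordinate.

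For this choice of $u$, the Hessian of (11) at $(0,e_1)$ is
$$
\begin{pmatrix}40.5&-5.5\\-5.5&1\end{pmatrix}\otimes I_k .
$$
Both this matrix and $P$ have their spectrum in $[0.19,41.3]$. We extend the quadratic part of the perturbation in (11) by Lemma 8, using a straight path. We cut off the cubic remainder in a small ball, and add the reflection of both terms. This gives an even function $U$, of the required local form, with $0.18\,I\preceq\nabla^2U\preceq42\,I$.

Since $U$ is even, the Jacobian of (2) at $(0,\Sigma_*)$ is block diagonal. The block for the mean is minus an average of Hessians, so it is negative definite. The block for the covariance is $J=-\mathsf L-6\mathsf{BC}$. By (12),
$$
\det(\lambda-J)=\det(\lambda+\mathsf L)\,\big(1-6g(\lambda)\big)^k,\qquad1-6g(\lambda)=\frac{\lambda\,(\lambda^2+\frac32\lambda+\frac14)}{(\lambda+\frac32)(\lambda^2+3\lambda+1)}.
$$
Thus $0$ has multiplicity $k$, and all other eigenvalues have negative real part. By continuity, the same holds on all of $\mathcal M$ after shrinking it.

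### D.3 The slow flow

Now take $u=u_0+\epsilon u_1$. We cut off the added term $\epsilon\langle x',u_1(x''-e_1)\rangle$ inside the region where (11) holds, and reflect it as before. For small $\epsilon$, the condition number stays below $250$.

In the coordinate $s$, the limiting field in Fenichel's theorem is $A(s)u_1(s)$, where $A$ is a smooth matrix function independent of $u_1$. The matrix $A(0)$ is the residue at $\lambda=0$ of
$$
\mathsf C(\lambda-J)^{-1}\mathsf B=-\frac{g(\lambda)}{1-6g(\lambda)}\,I_k ,
$$
which is $-I_k$. So $A$ is invertible on a ball $|s|\le\rho$, which we take small enough that the cutoff equals $1$ there. Choose $u_1(s)=\rho\,A(s)^{-1}X(s/\rho)$ on this ball. In the coordinate $s/\rho$ the limiting field is $X$, and the theorem follows by taking $\epsilon$ small. ∎

## Appendix E. Proof of Theorem 6

Consider a variation $\delta R=R\Lambda$ with $\Lambda$ lower triangular, so that $\delta\Sigma=R\operatorname{Sym}[\Lambda]R^\top$. The variation of $\sum_jw_jV(x_j)$ is
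$$
\langle M,\Lambda\rangle=\langle\bar M,\Lambda\rangle=\tfrac12\langle R^{-\top}\bar MR^{-1},\delta\Sigma\rangle .
$$
Hence $S:=2\nabla_\Sigma F_\nu=R^{-\top}\bar MR^{-1}-\Sigma^{-1}$. Substituting into (3) gives (4).

Next, regard $F_\nu$ as a function of $\phi=(m,R)$, where $R$ is lower triangular with positive diagonal. We have $\sum_jw_j|a+Az_j|^2=|a|^2+\|A\|^2$, and $-\sum_i\ln R_{ii}$ is convex. So $F_\nu$ is $\alpha$-strongly convex in $\phi$, with compact sublevel sets. It has a unique minimizer $\phi_\nu$, solutions of (4) exist for all $t\ge0$, and
$$
\frac\alpha2\,|\phi-\phi_\nu|^2\le F_\nu(\phi)-F_\nu(\phi_\nu)\le\frac1{2\alpha}\,|\nabla_\phi F_\nu(\phi)|^2 .
$$
The gradient $\nabla_RF_\nu$ is the lower triangular part of $SR$. Therefore, along (4),
$$
\partial_tF_\nu=-|\nabla_mF_\nu|^2-\|SR\|^2\le-|\nabla_\phi F_\nu|^2\le-2\alpha\,\{F_\nu-F_\nu(\phi_\nu)\}.
$$
The coupling $(m+Rz,\ m'+R'z)$ with $z\sim\mathcal N(0,I)$ shows that $W_2$ is at most the Euclidean distance between the parameters. This proves the convergence bounds.

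Finally, let $\hat\phi=(\hat m,\hat R)$ be the parameters of $\hat\pi$, and put $g(z)=\nabla V(\hat m+\hat Rz)$. The optimality conditions for $\hat\pi$ are $\mathbb E_{\hat\pi}\nabla V=0$ and $\hat\Sigma^{-1}=\mathbb E_{\hat\pi}\nabla^2V$ (Lambert et al., 2022, Section 3.3). So $g$ has Gaussian mean zero and is Lipschitz with constant $L=\beta/\sqrt\alpha$.

Let $(z,z')$ be an optimal coupling of $\mathcal N(0,I)$ and $\nu$, and let $w=W_2(\nu,\mathcal N(0,I))$. The gradient of the exact objective vanishes at $\hat\phi$. With $\Delta=g(z')-g(z)$, this gives
$$
|\nabla_\phi F_\nu(\hat\phi)|\le\big|\big(\mathbb E\,\Delta,\ \mathbb E\,\Delta z'^\top\big)\big|+\big\|\mathbb E\,g(z)(z'-z)^\top\big\| .
$$
The functions $1,z'_1,\dots,z'_d$ are orthonormal, so Bessel's inequality bounds the first term by $Lw$. The Gaussian Poincaré inequality gives $\mathbb E\,g(z)g(z)^\top\preceq L^2I$, so the second term is also at most $Lw$. By strong convexity, $|\hat\phi-\phi_\nu|\le2Lw/\alpha$. ∎

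## References

I. Arasaratnam and S. Haykin. Cubature Kalman filters. *IEEE Trans. Automat. Control*, 54(6):1254–1269, 2009.

E. Challis and D. Barber. Gaussian Kullback–Leibler approximate inference. *J. Mach. Learn. Res.*, 14:2239–2286, 2013.

M. Diao, K. Balasubramanian, S. Chewi, and A. Salim. Forward-backward Gaussian variational inference via JKO in the Bures–Wasserstein space. arXiv:2304.05398, 2023.

J. Domke. Provable smoothness guarantees for black-box variational inference. In *ICML*, 2020.

J. Domke, R. Gower, and G. Garrigos. Provable convergence guarantees for black-box variational inference. In *NeurIPS*, 2023.

N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations*, 31:53–98, 1979.

R. Giordano, M. Ingram, and T. Broderick. Black box variational inference with a deterministic objective: faster, more accurate, and even more black box. *J. Mach. Learn. Res.*, 25, 2024.

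T. Karvonen, S. Bonnabel, E. Moulines, and S. Särkkä. On stability of a class of filters for nonlinear stochastic systems. *SIAM J. Control Optim.*, 58(4):2023–2049, 2020.

M. Lambert, S. Chewi, F. Bach, S. Bonnabel, and P. Rigollet. Variational inference via Wasserstein gradient flows. arXiv:2205.15902, 2022.

I. Murray. Differentiation of the Cholesky decomposition. arXiv:1602.07527, 2016.

J. R. Park, U. Jang, and Y. Chen. Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020, 2026.

P. Poláčik. High-dimensional ω-limit sets and chaos in scalar parabolic equations. *J. Differential Equations*, 119:24–53, 1995.

H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Bl. Dtsch. Ges. Versicherungsmath.*, 3:147–162, 1957.

S. Särkkä. On unscented Kalman filtering for state estimation of continuous-time nonlinear systems. *IEEE Trans. Automat. Control*, 52(9):1631–1641, 2007.

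M. Shub. *Global stability of dynamical systems*. Springer, 1987.

A. Takatsu. Wasserstein geometry of Gaussian measures. *Osaka J. Math.*, 48(4):1005–1026, 2011.

W. Tucker. A rigorous ODE solver and Smale's 14th problem. *Found. Comput. Math.*, 2:53–117, 2002.
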